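# Sharp dimension-free residual rates for multi-step iterations with variable parameters in Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khan, Abbas and Ciobanescu proved that a four-step iteration on a Hadamard manifold converges to a common fixed point of two nonexpansive mappings, provided that one exists and that the control parameters stay away from 0 and 1. Under these hypotheses we estimate the residual of the last iterate, for a class of iterations that contains theirs. Let $R$ be the initial distance to the solution set. If the increments of the parameters have $\ell^p$-norm at most $V\le1$, the residual after $N$ steps is $O(R(N^{-1/4}+V^{\theta(p)}))$, where $\theta(p)=p/(3p-2)$ for $1\le p\le2$ and $\theta(p)=p/(4p-4)$ for $p\ge2$. If the parameters change at most $J$ times, it is $O(RN^{-1/2^{J+2}})$. The constants are independent of the dimension and the curvature. For two or more mappings, both bounds are attained, up to constant factors, on every Hadamard manifold of dimension at least $3N+2$.

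**Key Words:** Hadamard manifold, Nonexpansive mapping, Common fixed point, Rate of asymptotic regularity.

**Mathematics Subject Classification:** Primary 47H10; Secondary 47H09, 65K10.

## 1 Introduction

Let $T_1,\dots,T_m$ be nonexpansive self-mappings of a closed, geodesically convex subset $C$ of a Hadamard manifold $M$. We consider the problem
$$\text{find } x\in C \text{ such that } x=T_ix \text{ for } i=1,\dots,m. \tag{1}$$
Its solution set $F$ is assumed to be nonempty. The distance to $F$ is usually unknown, so the accuracy of an approximate solution is measured by the residual
$$r(x)=\max_i d(x,T_ix).$$

For one mapping, the basic method is the iteration of Mann [16],
$$x_{n+1}=\exp_{x_n}a_n\exp_{x_n}^{-1}Tx_n, \tag{2}$$
studied on Hadamard manifolds by Li *et al.* [12]. Leuştean [11] obtained rates for (2) in CAT(0) spaces, and Foglia and Colao [7] extended to these spaces the bound of Cominetti *et al.* [5]. For bounded $C$ and parameters bounded away from 0 and 1, these results give $r(x_N)=O(N^{-1/2})$, however the parameters vary.

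For two mappings $S$ and $T$, Khan *et al.* [8] introduced the scheme
$$\begin{cases}
w_n=T[\exp_{x_n}c_n\exp_{x_n}^{-1}Tx_n]\\
z_n=T[\exp_{w_n}b_n\exp_{w_n}^{-1}Sw_n]\\
y_n=S[\exp_{z_n}a_n\exp_{z_n}^{-1}Tz_n]\\
x_{n+1}=Sy_n.
\end{cases}\tag{3}$$
Their main result [8, Theorem 2] states that $\{x_n\}$ converges to a common fixed point if $a_n,b_n,c_n$ lie in a compact subinterval of $(0,1)$. It contains no rate.

Several quantitative results are related to (3). Reich and Zalas [17, Theorem 3.2] proved that the residual of cyclic projections onto intersecting convex sets in a Hilbert space is $o(N^{-1/4})$. Ariza-Ruiz *et al.* [1] gave rates of asymptotic regularity for compositions of firmly nonexpansive mappings in geodesic spaces. In both papers, one fixed composition is iterated. Liang *et al.* [14] treated non-stationary iterations in Hilbert spaces as perturbations of a fixed operator, under a summability condition on the perturbations. Borwein *et al.* [3] and Liu and Lourenço [15] allow variable weights and estimate the distance to $F$, but they need error bounds for the mappings. Without such bounds, Kohlenbach *et al.* [9] obtained rates of metastability, which depend on a modulus of compactness.

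In this paper we ask what can be said about $r(x_N)$ when the parameters vary, with no error bound and no restriction on the dimension or the curvature. Theorem 1 strengthens [8, Theorem 2] by estimates in terms of the increments of the parameters. Theorem 2 supplies matching lower bounds. Together they determine the worst-case order for every bound $V\le1$ on the $\ell^p$-norm of the increments, $1\le p\le\infty$, and for every bound on the number of changes. For each admissible parameter sequence with increments $O(1/n)$, convergent or not, the worst-case order of (3) over all Hadamard manifolds is exactly $N^{-1/4}$. To our knowledge, the lower bound is new even for constant parameters. We close with applications to inclusion and feasibility problems.

## 2 Preliminaries

A Hadamard manifold $M$ is a finite-dimensional, complete, simply connected Riemannian manifold whose sectional curvature is nonpositive. Its closed balls are compact and geodesically convex. We write
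$$x\oplus_t y=\exp_x t\exp_x^{-1}y,\qquad t\in[0,1],$$
so that $d(x\oplus_ty,x\oplus_{t'}y)=|t-t'|\,d(x,y)$.

**Proposition 1.** [4] *For $x,y,x',y',z\in M$ and $t\in[0,1]$,*
$$d(x\oplus_ty,\,x'\oplus_ty')\le(1-t)d(x,x')+t\,d(y,y'),$$
$$d^2(x\oplus_ty,\,z)\le(1-t)d^2(x,z)+t\,d^2(y,z)-t(1-t)d^2(x,y).$$

Consequently, if $T$ is nonexpansive, then so is $x\mapsto x\oplus_tTx$, and for $\eta\in\operatorname{Fix}(T)$,
$$d^2(x\oplus_tTx,\eta)\le d^2(x,\eta)-t(1-t)d^2(x,Tx).\tag{4}$$
We also note that $x\mapsto d(x,Tx)$ is 2-Lipschitz.

**Lemma 1.** [6] *Let $\{x_n\}\subset M$ be Fejér monotone with respect to a nonempty set $F$, that is, $d(x_{n+1},\eta)\le d(x_n,\eta)$ for all $n$ and all $\eta\in F$. If all its cluster points lie in $F$, then it converges to a point of $F$.*

The resolvent of order $\lambda>0$ of a multivalued vector field $A$ is $J_\lambda^A(x)=\{y: x\in\exp_y(\lambda A(y))\}$.

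**Proposition 2.** [13] *If $A$ is monotone, then $J^A_\lambda$ is single-valued and nonexpansive on its domain, and $\operatorname{Fix}(J_\lambda^A)=A^{-1}(\mathbf 0)$. The metric projection onto a nonempty closed, geodesically convex set is nonexpansive.*

## 3 Main results

Fix $k\in(0,1/2)$ and a surjection $\pi:\{1,\dots,q\}\to\{1,\dots,m\}$. For $t\in[0,1]^q$ and $x\in C$, put
$$u_0=x,\qquad u_j=u_{j-1}\oplus_{t_j}T_{\pi(j)}u_{j-1}\quad(1\le j\le q),\qquad U_tx=u_q.$$
We call $t$ *admissible* if $t_j\in[k,1-k]$ whenever $j$ is the first position at which the value $\pi(j)$ occurs. Given $x_0\in C$ and admissible vectors $t^{(n)}$, we study the iteration
$$x_{n+1}=U_{t^{(n)}}x_n. \tag{5}$$
We set
$$R=d(x_0,F),\qquad \omega_n=\|t^{(n+1)}-t^{(n)}\|_1 .$$
The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $q$ and $k$.

**Remark 1.** Scheme (3) is the case $T_1=T$, $T_2=S$, with
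$$\pi=(1,1,2,1,1,2,2),\qquad t^{(n)}=(c_n,1,b_n,1,a_n,1,1).$$
Admissibility then means $b_n,c_n\in[k,1-k]$, while $a_n\in[0,1]$ is arbitrary.

**Lemma 2.** *Let $t,t'$ be admissible and put $\kappa=9^{1-q}k(1-k)$. Then $U_t$ is nonexpansive, and for $x\in C$ and $\eta\in F$:*

1. $d(x,U_tx)\le q\,r(x)$;
2. $d^2(U_tx,\eta)\le d^2(x,\eta)-\kappa\, r(x)^2$;
3. $d(U_tx,U_{t'}x)\le2q\,\|t-t'\|_1\,r(x)$.

*Proof.* Each factor of $U_t$ is nonexpansive. Comparing $u_j$ with the image of $x$ under the $j$th factor gives
$$d(x,u_j)\le d(x,u_{j-1})+d(x,T_{\pi(j)}x).\tag{6}$$
Hence $d(x,u_j)\le j\,r(x)$, which proves 1.

Define $\Delta\ge0$ by $k(1-k)\Delta^2=d^2(x,\eta)-d^2(U_tx,\eta)$. Summing (4) over the factors shows that $d(u_{j-1},T_{\pi(j)}u_{j-1})\le\Delta$ at every first occurrence $j$. We prove by induction that
$$d(x,T_{\pi(j)}x)\le3^{j-1}\Delta,\qquad d(x,u_j)\le\tfrac12(3^j-1)\Delta .$$
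At a first occurrence, $d(x,T_{\pi(j)}x)\le\Delta+2d(x,u_{j-1})\le3^{j-1}\Delta$. At a repeated occurrence, this bound follows from the induction hypothesis. The second bound then follows from (6). Thus $r(x)\le3^{q-1}\Delta$, which proves 2.

Finally, let $u_j'$ correspond to $t'$. Then
$$d(u_j,u_j')\le d(u_{j-1},u'_{j-1})+|t_j-t_j'|\,r(u_{j-1}),$$
and $r(u_{j-1})\le r(x)+2d(x,u_{j-1})\le2q\,r(x)$. Summation proves 3. $\square$

We now state the convergence theorem. Put
$$\theta(p)=\frac p{3p-2}\quad(1\le p\le2),\qquad\theta(p)=\frac p{4p-4}\quad(2\le p<\infty),\qquad\theta(\infty)=\frac14 .$$

**Theorem 1.** *Let $T_1,\dots,T_m$ be nonexpansive self-mappings of a closed, geodesically convex subset $C$ of a Hadamard manifold, with $F\ne\emptyset$. Let all $t^{(n)}$ be admissible. Then the sequence (5) converges to a point of $F$, and the following hold for every $N\ge1$.*

*(i) We have*
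$$r(x_N)\lesssim R\,\min_{1\le L\le N}\Big(\frac1L+\sum_{n=N-L}^{N-1}\omega_n^2\Big)^{1/4}.$$

*(ii) If $1\le p\le\infty$ and $\|(\omega_0,\dots,\omega_{N-1})\|_p\le V\le1$, then*
$$r(x_N)\lesssim R\,\big(N^{-1/4}+V^{\theta(p)}\big).$$

*(iii) If at most $J$ of the numbers $\omega_0,\dots,\omega_{N-1}$ are nonzero, then*
$$r(x_N)\lesssim R\,N^{-1/2^{J+2}}.$$

For constant parameters, the proof reduces to the argument of Reich and Zalas [17, Section 3]. Comparing consecutive steps is also a standard device, used for instance by Wittmann [18]. Here the comparison (9) retains the factor $r_n$, which is then controlled by (7) and (8).

*Proof.* The case $R=0$ is trivial, so we rescale the metric to have $R=1$. Write $r_n=r(x_n)$ and $s_n=d(x_n,x_{n+1})$. By Lemma 2, the sequence is Fejér monotone with respect to $F$. Choose $\eta\in F$ with $d(x_0,\eta)=1$. Then
$$\kappa r_n^2\le d^2(x_n,\eta)-d^2(x_{n+1},\eta)\le2s_n .$$
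Together with part 1 of Lemma 2, this gives
$$\kappa\sum_{n\ge0} r_n^2\le1,\tag{7}$$
$$\tfrac{\kappa}{2}\,r_n^2\le s_n\le q\,r_n.\tag{8}$$
By (7), every cluster point has residual zero. Lemma 1 therefore gives convergence to a point of $F$.

Comparing $x_{n+1}$ and $x_{n+2}$ with $U_{t^{(n+1)}}x_n$, and using part 3 of Lemma 2, we obtain
$$s_{n+1}\le s_n+2q\,\omega_nr_n.\tag{9}$$
By (8), it suffices to prove each of the three estimates for $\sqrt{s_N}$.

(i) By (7) and (8), some $n_0\in[N-L,N]$ satisfies $s_{n_0}\lesssim L^{-1/2}$. Sum (9) from $n_0$ to $N-1$ and use the Cauchy–Schwarz inequality with (7). This yields
$$s_N\lesssim L^{-1/2}+\Big(\sum_{n=N-L}^{N-1}\omega_n^2\Big)^{1/2}.$$

(ii) Put $\alpha=1-1/p$. Suppose first that $p\ge2$, so that $\theta(p)=1/(4\alpha)$. Take $L=\min\{N,\lfloor V^{-1/\alpha}\rfloor\}$, with $L=N$ if $V=0$. By Hölder's inequality, the sum in (i) is at most $V^2L^{2\alpha-1}\le1/L$. Since $1/L\le1/N+2V^{1/\alpha}$, the estimate follows.

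Now let $p\le2$, so that $\theta(p)=1/(1+2\alpha)$. Choose $n_0\le N$ with $s_{n_0}\lesssim N^{-1/2}$ and put $\rho=\max_{n_0\le n\le N}\sqrt{s_n}$. We may assume $\rho>0$. By (7) and (8), the $\ell^{1/\alpha}$-norm of $(r_n)_{n_0\le n\le N}$ is $\lesssim\rho^{1-2\alpha}$. Hence (9) and Hölder's inequality give
$$\rho^2\lesssim N^{-1/2}+V\rho^{1-2\alpha}.$$
Thus either $\rho\lesssim N^{-1/4}$ or $\rho^{1+2\alpha}\lesssim V$, as required.

(iii) We have $s_n\le2$ and $\omega_n\le q$. By (7)–(9), there is a constant $K=K(q,k)$ such that $s_{n+1}\le K\sqrt{s_n}$ for all $n$, and $s_{n_0}\le K^2N^{-1/2}$ for some $n_0\le N$. Moreover, $s_{n+1}\le s_n$ whenever $\omega_n=0$. By induction, after $i$ nonzero increments beyond $n_0$ we have $s_n\le K^2N^{-1/2^{i+1}}$. Therefore $s_N\le K^2N^{-1/2^{J+1}}$. $\square$

**Remark 2.** The estimates hold in every CAT(0) space, since Proposition 1 does. Compactness was needed only for the convergence of $\{x_n\}$. The bound in (i) tends to zero whenever $\omega_n\to0$.

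We turn to the lower bounds and assume from now on that $m\ge2$. The examples are first built in $\mathbb R^d$, with
$$T_i=(I+A_i)^{-1},\qquad A_i \text{ skew-symmetric},\qquad A_i=0\ \text{ for } i\ge3. \tag{10}$$
These mappings are nonexpansive and fix the origin. Define the total weights
$$W_i(t)=\sum_{\pi(j)=i}t_j,\qquad W(t)=(W_1(t),W_2(t)).$$
For admissible $t$ we have $W_i(t)\ge k$ and $|W(t)|\le q$.

The next lemma compares $U_t$ with an explicit Euler step. It is of the same type as the one-cycle estimates for incremental proximal methods [2].

**Lemma 3.** *Assume (10), and let $x,y\in\mathbb R^d$ and $g(y)=\max_i|A_iy|$. Then*
$$\big|U_tx-\big(y-W_1(t)A_1y-W_2(t)A_2y\big)\big|^2\le|x-y|^2+q^3g(y)^2 .$$

*Proof.* Put $\bar u_0=y$ and $\bar u_j=\bar u_{j-1}-t_jA_{\pi(j)}y$. Fix $j$, and write $A=A_{\pi(j)}$, $z=T_{\pi(j)}u_{j-1}$ and $v=z-y$. Since $u_{j-1}=z+Az$, we have
$$u_j-\bar u_j=u_{j-1}-\bar u_{j-1}-t_jAv,\qquad u_{j-1}-\bar u_{j-1}=v+Av+h,$$
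where $h=Ay+y-\bar u_{j-1}$ satisfies $|h|\le q\,g(y)$. As $\langle Av,v\rangle=0$ and $0\le t_j\le1$,
$$|u_j-\bar u_j|^2-|u_{j-1}-\bar u_{j-1}|^2=-(2t_j-t_j^2)|Av|^2-2t_j\langle Av,h\rangle\le t_j|h|^2 .$$
Summing over $j$ completes the proof. $\square$

In the following construction, a bump function is translated along a line. At the end of its path it meets a larger field whose contributions to $A_1$ and $A_2$ almost cancel. This field increases the residual while hardly affecting the motion. A change of the parameters destroys the cancellation and starts a faster translation. The idea of passing a unit vector along a chain of subspaces is familiar from the work of Kopecká and Paszkiewicz [10].

**Lemma 4.** *There is $\varepsilon_0=\varepsilon_0(q)>0$ with the following property. Let $I_Q,\dots,I_1$ be consecutive finite intervals of integers, in this order, whose union contains $0$ and ends at $N-1$. Let $t^{(n)}$ be admissible on this union, and let $K_l$ be a final subinterval of $I_l$. Let $\xi_0,\dots,\xi_Q\in\mathbb R^2$ and $\xi_{Q+1}=0$, and put*
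$$f_l=|\xi_l|,\qquad\lambda_{l,n}=\langle\xi_l,W(t^{(n)})\rangle .$$
*Suppose that $\lambda_{l,n}\ge0$ for $n\in I_l$ and $\sum_{n\in K_l}\lambda_{l,n}\ge1$, for $1\le l\le Q$. Suppose also that*
$$E:=\sum_{l=1}^Q\Big(|I_l|(f_l^2+f_{l+1}^2)+|K_l|f_{l-1}^2+\sum_{n\in K_l}|\lambda_{l-1,n}|+\sum_{n\in I_l}|\lambda_{l+1,n}|\Big)\le\varepsilon_0 .$$
*Then, for every $d\ge3N+2$, there are mappings (10) on $\mathbb R^d$ and a unit vector $x_0$ such that $r(x_N)\gtrsim f_0$.*

*Proof.* Fix a real function $\varphi\in C_c^\infty(0,1)$ of norm one in $L^2(\mathbb R)$. Put $\varphi_\tau=\varphi(\cdot-\tau)$, $G=-d/dx$, $\gamma_1=\|\varphi'\|$ and $\gamma_2=\|\varphi''\|$. Then $\varphi_\tau\perp\varphi_{\tau'}$ if $|\tau-\tau'|\ge1$, and Taylor's formula gives
$$\|\varphi_{\tau+\lambda}-\varphi_\tau-\lambda G\varphi_\tau\|\le\gamma_2\lambda^2/2. \tag{11}$$

*The operators.* Let $\mathcal H$ be the orthogonal sum of a Euclidean space with orthonormal basis $e_0,\dots,e_Q$ and of separable infinite-dimensional Hilbert spaces $Z_0,\dots,Z_Q$. Put
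$$\mathcal H_0=\mathbb Re_0\oplus Z_0,\qquad\mathcal H_l=\operatorname{span}\{e_l,e_{l-1}\}\oplus Z_l\quad(1\le l\le Q).$$
Since $\sigma_l:=\sum_{n\in I_l}\lambda_{l,n}\ge1$, there are unitary maps $\iota_l:L^2(\mathbb R)\to\mathcal H_l$ with
$$\iota_l\varphi=e_l\quad(l\ge0),\qquad\iota_l\varphi_{\sigma_l}=e_{l-1}\quad(l\ge1).$$

Let $P_l$ be the orthogonal projection onto $\mathcal H_l$. It maps $\mathcal H_{l+1}$ into $\mathbb Re_l$, maps $\mathcal H_{l-1}$ into $\mathbb Re_{l-1}$, and annihilates $\mathcal H_j$ for $|j-l|\ge2$. Hence it maps the space $\mathcal D=\sum_j\iota_j(C_c^\infty(\mathbb R))$ into $\iota_l(C_c^\infty(\mathbb R))$. The operators
$$G_l=\iota_lG\iota_l^{-1}P_l,\qquad \hat A_i=-\sum_{l=0}^Q(\xi_l)_i\,G_l\quad(i=1,2)$$
are therefore well defined and skew-symmetric on $\mathcal D$.

*The model orbit.* For $n\in I_l$ put
$$y_n=\iota_l\varphi_{\tau_n},\qquad\tau_n=\sum_{n'\in I_l,\ n'<n}\lambda_{l,n'},$$
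and let $y_N=e_0$. Then $y_{n+1}=\iota_l\varphi_{\tau_n+\lambda_{l,n}}$ for every $n\in I_l$, including the last one.

Let $n\in I_l$. We have $|G_jy_n|\le\gamma_1$ for all $j$, and $G_jy_n=0$ for $|j-l|\ge2$. If $n\notin K_l$, then $\tau_n\le\sigma_l-1$, so $y_n\perp e_{l-1}$ and $G_{l-1}y_n=0$. It follows that
$$|\hat A_iy_n|\le\gamma_1\big(f_l+f_{l+1}+\mathbf 1_{K_l}(n)f_{l-1}\big). \tag{12}$$
Moreover, $-\sum_iW_i(t^{(n)})\hat A_i=\sum_j\lambda_{j,n}G_j$. By (11), the defect
$$D_n=\Big|y_{n+1}-y_n+\sum_{i=1}^2W_i(t^{(n)})\hat A_iy_n\Big|$$
satisfies
$$D_n\le\tfrac12\gamma_2q^2f_l^2+\gamma_1\big(|\lambda_{l+1,n}|+\mathbf 1_{K_l}(n)|\lambda_{l-1,n}|\big).\tag{13}$$

*The true orbit.* Let $z=G_0e_0$. Let $Y$ be spanned by $z$, by $y_0,\dots,y_N$, and by $\hat A_1y_n,\hat A_2y_n$ for $0\le n<N$. Then $\dim Y\le3N+2$. Define $A_i=P_Y\hat A_i|_Y$, where $P_Y$ is the orthogonal projection onto $Y$. These operators are skew-symmetric, and $A_iy_n=\hat A_iy_n$ for $0\le n<N$. We identify $Y$ with a subspace of $\mathbb R^d$ and extend $A_i$ by zero.

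Start (5) at $x_0=y_0$. Lemma 3 gives
$$|x_{n+1}-y_{n+1}|\le\big(|x_n-y_n|^2+q^3g(y_n)^2\big)^{1/2}+D_n .$$
By induction, and then by (12) and (13),
$$|x_N-y_N|\le\Big(q^3\sum_{n=0}^{N-1}g(y_n)^2\Big)^{1/2}+\sum_{n=0}^{N-1}D_n\le C_q(\sqrt E+E).$$
We choose $\varepsilon_0\le1$ so small that this forces $|x_N-e_0|\le\gamma_1^2/(2\gamma_2)$.

*The residual.* Since $\varphi'\perp\varphi$, the vector $z$ lies in $Z_0$. Thus $\hat A_iz=-(\xi_0)_iG_0^2e_0$, and
$$|A_iz|\le\gamma_2|(\xi_0)_i|,\qquad\langle e_0,A_iz\rangle=\gamma_1^2(\xi_0)_i .$$
Choose $i$ with $|(\xi_0)_i|\ge f_0/2$. Then $|\langle x_N,A_iz\rangle|\ge\gamma_1^2f_0/4$. On the other hand, $A_ix=(I+A_i)(x-T_ix)$ for all $x$, so
$$|\langle x_N,A_iz\rangle|=|\langle x_N-T_ix_N,\ z-A_iz\rangle|\le(\gamma_1+\gamma_2f_0)\,r(x_N).$$
Since $f_0^2\le E\le1$, the lemma follows. $\square$

Let $b_n$ denote the coordinate of $t^{(n)}$ at the first occurrence of $T_2$. For scheme (3), this agrees with the original notation.

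**Theorem 2.** *Let $m\ge2$ and $N\ge1$, and let $M$ be any Hadamard manifold of dimension at least $3N+2$. In each of the following cases there are a closed ball $C\subset M$, nonexpansive mappings $T_i:C\to C$ with $F\neq\emptyset$, and $x_0\in C\setminus F$ for which the sequence (5) satisfies the stated bound.*

*(i) For every prescribed admissible sequence with $\omega_n=O(1/n)$, if $N$ is large enough in terms of that sequence,*
$$r(x_N)\gtrsim R\,N^{-1/4}.$$

*(ii) For every $p\in[1,\infty]$ and $V\in[0,1]$, and a suitable admissible sequence with $\|(\omega_n)_{n\ge0}\|_p\le V$,*
$$r(x_N)\gtrsim R\,\big(N^{-1/4}+V^{\theta(p)}\big).$$

*(iii) For every integer $J\ge0$, and a suitable admissible sequence with at most $J$ nonzero increments,*
$$r(x_N)\gtrsim R\,N^{-1/2^{J+2}}.$$

*In (ii) and (iii) only $b_n$ varies, and the other coordinates may be fixed at any admissible values. In (ii) the sequence $\{b_n\}$ is monotone.*

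*Proof.* **Reduction to $\mathbb R^d$.** Let $d=\dim M$. Suppose that mappings (10) on $\mathbb R^d$ and a unit vector $x_0$ give $r(x_N)>a>0$. By continuity, this inequality persists when every $T_i$ is replaced by $(1-\epsilon)T_i$, for some small $\epsilon>0$.

Fix $o\in M$, identify $T_oM$ with $\mathbb R^d$, and put $\Phi_\rho(y)=\exp_o(\rho y)$ for $|y|\le1$. As $\rho\to0$, the ratio
$$\frac{d(\Phi_\rho y,\Phi_\rho y')}{\rho|y-y'|}$$
tends to 1 uniformly in $y\ne y'$. For small $\rho$, the mappings $\Phi_\rho\circ(1-\epsilon)T_i\circ\Phi_\rho^{-1}$ are therefore nonexpansive self-mappings of the closed ball of radius $\rho$ about $o$, and they fix $o$. In the coordinates $\Phi_\rho$, the operation $\oplus_t$ converges uniformly to linear interpolation. Hence, for small $\rho$, the $N$th iterate of $\Phi_\rho(x_0)$ has residual greater than $a\rho\ge aR$. It thus suffices to verify the hypotheses of Lemma 4 with $f_0$ of the required order.

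**Proof of (i).** Let $\epsilon\in(0,1)$. Take $Q=1$ and $I_1=\{0,\dots,N-1\}$. For large $N$, let $K_1$ consist of the last $\lceil\sqrt N/(k\epsilon)\rceil$ elements of $I_1$. Put $\xi_1=(\epsilon N^{-1/2},0)$, and choose $\xi_0\perp W(t^{(N)})$ of length $f_0=\epsilon N^{-1/4}$.

Then $\lambda_{1,n}\ge k\epsilon N^{-1/2}$, so the sum of $\lambda_{1,n}$ over $K_1$ is at least 1. For $n\in K_1$,
$$|\lambda_{0,n}|\le f_0\sum_{n'=n}^{N-1}\omega_{n'}\le f_0\,|K_1|\,O(1/N).$$
For fixed $\epsilon$ we therefore have $E\le\epsilon^2+2\epsilon/k+O(N^{-1/4})$. With $\epsilon$ small in terms of $q$ and $k$, Lemma 4 applies for all large $N$.

**A family of parameter sequences.** Fix all coordinates except $b_n$. Then $W(t^{(n)})=(\bar w_1,\bar w_2+b_n)$ with $\bar w_1\in[k,q]$ and $\bar w_2\in[0,q]$. For $\beta\in[0,1]$, the vector $\zeta(\beta)=(-(\bar w_2+\beta)/\bar w_1,\,1)$ satisfies
$$\langle\zeta(\beta),W(t^{(n)})\rangle=b_n-\beta,\qquad1\le|\zeta(\beta)|\lesssim1 .$$

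Let $\beta_0,\beta_1,\ldots\in[k,1-k]$ be such that the numbers $\delta_l=|\beta_l-\beta_{l-1}|$ are powers of $1/2$ with $\delta_l/2\le\delta_{l+1}\le\delta_l$. Let $\Lambda_1,\Lambda_2,\dots$ be positive integers with $\Lambda_l\le\Lambda_{l+1}\le\Lambda_l^2$. For an integer $H\ge2$ and $l\ge1$, put
$$h_l=H^{l^2+3},\qquad\mu_l=\frac{h_l\Lambda_{l+1}}{\delta_l^2},\qquad\nu_l=\frac{h_l\Lambda_l}{\delta_l^2},\qquad g_l=\frac{\delta_l}{h_l\Lambda_l},$$
and let $g_0=(H\nu_1)^{-1/2}$.

Let $I_l$ consist of $\mu_l$ steps in which $b_n$ lies in the closed interval between $\beta_l$ and $\beta_{l-1}$, followed by a set $K_l$ of $\nu_l$ steps in which $b_n=\beta_{l-1}$. Take any $Q$ for which $I_Q,\dots,I_1$ have total length at least $N$, and place these intervals so that $I_1$ ends at $N-1$. For $n\ge N$, keep $b_n=\beta_0$. Define
$$\xi_0=g_0\zeta(\beta_0),\qquad\xi_l=\operatorname{sign}(\beta_{l-1}-\beta_l)\,g_l\,\zeta(\beta_l)\quad(1\le l\le Q).$$

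On $I_l$ we have $\lambda_{l,n}\ge0$ and $|\lambda_{l+1,n}|\le2\delta_lg_{l+1}$. On $K_l$ we have $\lambda_{l,n}=1/\nu_l$ and $\lambda_{l-1,n}=0$. Since $|I_l|\le2\mu_l$ and $g_{l+1}\le g_l$ for $l\ge1$,
$$|I_l|(g_l^2+g_{l+1}^2)\le\frac4{h_l},\qquad\sum_{n\in I_l}|\lambda_{l+1,n}|\le\frac{4h_l}{h_{l+1}}=4H^{-2l-1}.$$
Furthermore,
$$\nu_1g_0^2=\frac1H,\qquad\nu_lg_{l-1}^2\le\frac{4h_l}{h_{l-1}^2}=4H^{-1-(l-2)^2}\quad(l\ge2).$$
As $f_l\lesssim g_l$, we obtain $E\lesssim1/H$, uniformly in $Q$. We fix $H=H(q,k)$ so that $E\le\varepsilon_0$. Lemma 4 then gives an example with $|x_0|=1$ and
$$r(x_N)\gtrsim g_0\gtrsim\delta_1\Lambda_1^{-1/2}.\tag{14}$$

**Proof of (iii).** Let $\delta_*$ be the largest power of $1/2$ not exceeding $1-2k$, and let $\beta_l$ alternate between $k$ and $k+\delta_*$. Take
$$Q=J+1,\qquad\Lambda=\lceil N^{1/2^Q}\rceil,\qquad\Lambda_l=\Lambda^{2^{l-1}},$$
and put $b_n=\beta_{l-1}$ on the whole of $I_l$. The parameter changes at most $J$ times, and $\mu_Q\ge\Lambda^{2^Q}\ge N$. By (14), $r(x_N)\gtrsim\Lambda^{-1/2}\gtrsim N^{-1/2^{J+2}}$.

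**Proof of (ii).** By (iii) with $J=0$, a constant sequence attains the order $N^{-1/4}$. It remains to attain the order $V^{\theta(p)}$ for $V>0$.

Let $\delta\le\delta_*$ be a power of $1/2$ and let $\Lambda$ be a positive integer. Take $\beta_l=k+2^{-l}\delta$, so that $\delta_l=2^{-l}\delta$. Take $\Lambda_1=\Lambda$ and $\Lambda_l=\Lambda^2$ for $l\ge2$, and let $Q$ be large enough. On the first $\mu_l$ steps of $I_l$, let $b_n$ increase from $\beta_l$ to $\beta_{l-1}$ by equal increments $\delta_l/\mu_l$. Then $\{b_n\}$ is monotone. With $\alpha=1-1/p$, the triangle inequality and (14) give
$$\|(\omega_n)\|_p\le\sum_{l\ge1}\delta_l\mu_l^{-\alpha}\le\delta^{1+2\alpha}\Lambda^{-2\alpha},\qquad r(x_N)\gtrsim\delta\Lambda^{-1/2}.$$
If $p\le2$, choose $\Lambda=1$ and let $\delta$ be the largest power of $1/2$ not exceeding $\min\{\delta_*,V^{1/(1+2\alpha)}\}$. If $p\ge2$, choose $\delta=\delta_*$ and $\Lambda=\lceil V^{-1/(2\alpha)}\rceil$. In both cases $\|(\omega_n)\|_p\le V$ and $r(x_N)\gtrsim V^{\theta(p)}$. $\square$

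**Remark 3.** By (7), the best of the first $N$ iterates always has residual $\lesssim RN^{-1/2}$. Theorem 2 shows that the last iterate can be much worse. In particular, the case $V=1$ shows that the hypotheses of [8, Theorem 2] alone give no bound $r(x_N)\le R\,\epsilon_N$ with $\epsilon_N\to0$ depending only on $k$.

The proof of Theorem 1 bounds $d(x_N,x_{N+1})/R$ by the squares of the stated orders. By (8) and Theorem 2, the resulting bounds in (ii) and (iii) are also optimal.

Our examples need a dimension that grows with $N$. We do not claim optimality on one fixed manifold as $N\to\infty$.

**Example 1.** Consider scheme (3) with admissible parameters such that $\omega_n\le(n+1)^{-\gamma}$, where $0<\gamma\le1$. Theorem 1(i) with $L=\lceil N^\gamma/2\rceil$ gives
$$r(x_N)\lesssim RN^{-\gamma/4}.$$
Theorem 2(ii) with $p=\infty$ and $V=N^{-\gamma}$ shows that this is the worst-case order for this class, because the parameters constructed there are constant from step $N$ on.

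For a specific choice, take $a_n=c_n=\frac12$ and $b_n=\frac12+\frac14\sin\log(n+1)$. This sequence has no limit and has infinite total variation. Nevertheless, by Theorems 1(i) and 2(i), its worst-case residual over all Hadamard manifolds has exact order $RN^{-1/4}$.

We now apply these results to the inclusion and feasibility problems considered in [8].

**Theorem 3.** *Let $A$ and $B$ be monotone vector fields on $M$ with a common singularity. Let $\lambda,\mu>0$, and suppose that $J_\lambda^A$ and $J_\mu^B$ are defined on all of $M$. Let $\{x_n\}$ be generated by (3) with $T=J_\lambda^A$, $S=J_\mu^B$, $a_n\in[0,1]$ and $b_n,c_n\in[k,1-k]$. Then $\{x_n\}$ converges to a point of $A^{-1}(\mathbf 0)\cap B^{-1}(\mathbf 0)$, and the estimates of Theorem 1 hold. For $M=\mathbb R^d$ with $d\ge3N+2$, the lower bounds of Theorem 2 are attained by linear monotone fields.*

*Proof.* The first assertion follows from Proposition 2 and Theorem 1. The Euclidean examples in the proof of Theorem 2 have the form (10). They are therefore the resolvents of the monotone fields $A=A_1/\lambda$ and $B=A_2/\mu$. $\square$

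**Theorem 4.** *Let $C_1,\dots,C_m\subset M$ be closed, geodesically convex sets with a common point. Let $\{x_n\}$ be generated by (5) with $T_i=P_{C_i}$ and admissible parameters. Then $\{x_n\}$ converges to a point of $\bigcap_iC_i$, and $\max_i d(x_N,C_i)$ satisfies the estimates of Theorem 1.*

*Proof.* The projections are nonexpansive by Proposition 2, and $d(x,P_{C_i}x)=d(x,C_i)$. Hence Theorem 1 applies. $\square$

The mappings (10) used in our examples are not projections, so we make no claim of optimality in Theorem 4.

## 4 Conclusions

We have strengthened the convergence theorem of [8] by estimates for the residual of the last iterate. They hold for finitely many nonexpansive mappings with a common fixed point and admissible parameters, and they are independent of the dimension and the curvature. For two or more mappings, the worst-case order over all Hadamard manifolds is $N^{-1/4}+V^{\theta(p)}$ when the increments have $\ell^p$-norm at most $V\le1$. It is $N^{-1/2^{J+2}}$ when the parameters change at most $J$ times. The exact order for an individual parameter sequence is determined here when its increments are $O(1/n)$; we leave the question open for other individual sequences.
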